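# Reducing Multiclass Learning to Small Problems: The Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy must be lost when a $k$-class problem is solved by calling a learner for binary, or other small, problems. The distribution is arbitrary, and the benchmark is the best predictor in the multiclass hypothesis class. For every rule that decodes a label from simple classifiers, the best approximation factor of a black-box reduction is the value of an explicit finite-dimensional optimization problem. Polynomially many examples and calls attain this factor, and any smaller factor requires exponentially many.

For argmax predictors, such as those of Multiclass SVM, the factor with binary subproblems is exactly $2-2/k$. With subproblems of $r$ classes, the best factor valid for all $k$ is exactly $N_r/(N_r-1)$, where $N_r=\lfloor (r+1)^2/4\rfloor$. Thus subproblems of $\Theta(1/\sqrt\epsilon)$ classes are necessary and sufficient to guarantee excess error $\epsilon$ for every $k$. We also find the factor exactly for trees, and up to constants for All Pairs and for output codes of linear distance.

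## 1 Introduction

We study the prediction of a label in $[k]=\{1,\dots,k\}$ from an instance in a set $\mathcal X$. The learner sees i.i.d. examples from an unknown distribution on $\mathcal X\times[k]$, and seeks a predictor $h$ with small error $\mathrm{Err}(h)=\Pr[h(x)\ne y]$. Many methods delegate the work to a binary learner. Among them are One-vs-All (OvA), All Pairs (AP), tree classifiers (TC) and error correcting output codes (ECOC). Multiclass SVM (MSVM) instead fits $k$ linear scores together and predicts the label with the largest score.

Daniely, Sabato and Shalev-Shwartz (2012) compared the hypothesis classes of these five methods. They showed that the MSVM class has about the same sample complexity as the OvA and TC classes, while approximating better. They also showed that the binary problems created by random trees and codes can be hopeless for halfspaces, so that guarantees stated in terms of binary error may be empty. They left aside the question of how each class is trained.

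Their results concern particular reductions. We ask whether the disadvantage is inherent:

> Given a perfect empirical risk minimizer (ERM) for the small problems, how close can any reduction come to the best predictor in the multiclass class?

Write OPT for the approximation error of that class. A reduction has *factor* $\rho$ if it reaches expected error $\rho\cdot\mathrm{OPT}+\epsilon$ on every distribution, for any requested $\epsilon>0$. Against the MSVM class, OvA and TC have no finite factor, by the three-sector example of Daniely et al. The usual training of AP has factor at least $k-1$ (Section 5).

Our results are listed below and in Table 1. Section 3 states them formally.

- Every decoding rule $L$ has an optimal factor $\rho(L)$. The only obstruction comes from distributions under which each simple classifier, taken alone, is independent of the label.
- For argmax predictors and binary subproblems, the optimal factor is $2-2/k$. For MSVM it is attained by $O(\log k/\epsilon^2)$ rounds of halfspace training. The resulting predictor evaluates $O(k\log k/\epsilon^2)$ halfspaces per instance.
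- The loss decreases quadratically with the number of classes in a subproblem, at a rate independent of $k$. Three classes give $4/3$ and four give $6/5$.
- Competing with the best classifier built from a code of distance $\delta$ costs a factor of at least $\delta/4$.

| Benchmark | Classes per subproblem | Optimal factor |
|---|---|---|
| Argmax | 2 | $2-2/k$ |
| Argmax, $k\to\infty$ | $r=3,4,5,6,\dots$ | $\frac43,\frac65,\frac98,\frac{12}{11},\dots$ |
| TC, OvA | 2 | $2-2/k$ |
| AP | 2 | between $k-2$ and $2k-2$ |
| ECOC of length $l$ and distance $\delta$ | 2 | between $\delta/4$ and $2l+2$ |

*Table 1: The best factor that a black-box reduction can guarantee.*

### 1.1 Related work

Allwein, Schapire and Singer (2000) bound multiclass error in terms of binary error. The error-correcting tournaments of Beygelzimer, Langford and Ravikumar (2009) have multiclass regret at most $5.5$ times their binary regret, and those authors prove a lower bound of $2$ on this ratio for large $k$. Regret there is measured against the Bayes rule, so it can be large even when the binary ERM is perfect. Their tournaments, run with one classifier per pair, appear to give some constant factor in our sense too. Our contribution in the binary case is the exact constant and its optimality against all adaptive black-box reductions.

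The closest guarantee against a restricted class that we know is due to Emamjomeh-Zadeh, Wei, Luo and Kempe (2021). For sleeping experts with one correct action per round, they combine pairwise learners and obtain a factor logarithmic in the number of available actions. They also show that an efficient algorithm with factor $1$ would learn DNF. Corollary 3.6 obtains every constant factor above $1$ in their setting. Pairwise decompositions also appear in recent algorithms for Gaussian and log-concave marginals (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). We assume nothing about the marginal.

Several of our tools are borrowed. The reduction uses the multiplicative weights of Freund and Schapire (1997), whose multiclass boosting also reweights pairs of labels. Correcting a model of the label until a family of tests cannot refute it is the method of agnostic boosting and omniprediction (Feldman, 2010; Gopalan et al., 2022, 2023). Hiding the target among random hypotheses is familiar from lower bounds for boosting (Freund, 1995; Karbasi and Larsen, 2024). Vondrák (2013) and Dachman-Soled et al. (2015) turn finite gap instances into oracle lower bounds in other settings. The quadratic gain from extremal polynomials is akin to approximate inclusion–exclusion (Linial and Nisan, 1990), and to the use of the moment problem for limited independence (Benjamini, Gurel-Gurevich and Peled, 2012).

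## 2 Definitions and Preliminaries

**Decoders.** Let $k\ge2$, and let $\Sigma=\Sigma_1\times\dots\times\Sigma_l$ be a product of finite sets. Coordinate $j$ holds the answer to the $j$th subproblem. A *decoder* is a surjection $L:U\to[k]$, where $U\subseteq\Sigma$ is the set of admissible answer vectors. A class $\mathcal F\subseteq U^{\mathcal X}$ defines the benchmark
$$\mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{Err}(L\circ f).$$
Ties always go to the smaller label.

**Argmax.** For $r\ge2$, the decoder $L_{k,r}$ has one coordinate for each $S\subseteq[k]$ with $2\le|S|\le r$, and $\Sigma_S=S$. A vector $u$ is admissible if, for some linear order on $[k]$, each $u_S$ is the top element of $S$. The decoder returns the top element of $[k]$.

Every class of score functions $\mathcal X\to\mathbb R^k$ gives such an $\mathcal F$. The MSVM class $\mathcal L$ arises from the scores $W\bar x$, where $W\in\mathbb R^{k\times(d+1)}$ and $\bar x=(x,1)$. For this class, coordinate $S$ is a linear predictor with $|S|$ labels, and is a halfspace when $|S|=2$.

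**TC, OvA, AP and ECOC.** Here all coordinates are binary and $U=\Sigma$. A tree decoder has one leaf per label and follows the answers at the internal nodes. We regard OvA as the path-shaped tree that returns the first class whose classifier fires, and returns $k$ if none of the first $k-1$ does. The AP decoder has one game per pair of labels and returns the label with the most wins. The ECOC decoder returns the nearest of $k$ distinct words in $\{\pm1\}^l$. Its distance $\delta$ is the least Hamming distance between two of the words.

**Reductions.** Let $\mathcal F\subseteq\mathcal G\subseteq\Sigma^{\mathcal X}$. An *oracle* for $\mathcal G$ receives a finite list of tuples $(x,j,\sigma,w)$ with $w\ge0$. It returns a $g\in\mathcal G$ minimizing the weighted error
$$\sum w\,\mathbf 1[g(x)_j\ne\sigma].$$
It is *$\alpha$-approximate* if it comes within a factor $\alpha$ of the minimum. If $\mathcal G$ is a product of $l$ classes, a call amounts to $l$ separate ERM problems. Taking $\mathcal G=\mathcal F$ lets the subproblems share parameters. We say that $\mathcal G$ has *dimension at most $D$* if it has at most $m^D$ restrictions to any $m\ge2$ points.

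A *reduction* is a randomized algorithm that knows $L$, $\mathcal X$ and $D$, but reaches the classes only through the oracle. It may make arbitrary adaptive calls, inspect the returned functions everywhere, compute without limit, and output any predictor. Its expected error is taken over the sample and its own coins. We make the usual measurability assumptions.

**Definition 2.1.** A distribution $\mu$ of $(u,y)\in U\times[k]$ is *blind* if, for each $j$, the coordinate $u_j$ is independent of $y$. Define
$$\rho(L)=\sup_\mu\ \frac{1-\max_i\mu(y=i)}{\mu(L(u)\ne y)},$$
where $\mu$ ranges over blind distributions with nonconstant $y$. A zero denominator gives $\infty$.

The numerator is the error of the best guess made without seeing $u$. The denominator is the error of the decoder. Taking $u$ constant shows that $\rho(L)\ge1$.

## 3 Main Results

### 3.1 The optimal factor

**Theorem 3.1.** Fix a decoder $L$. The constants below may depend on $L$.

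1. If $\rho(L)<\infty$, there is a reduction with the following guarantee. For all $\mathcal F\subseteq\mathcal G$ of dimension at most $D$, and every distribution, it makes $O(1/\epsilon^2)$ calls, uses $\tilde O(D/\epsilon^4)$ examples, and has expected error at most $\rho(L)\,\mathrm{OPT}+\epsilon$.
2. For every $0\le\rho'<\rho(L)$ there are $c,\epsilon>0$ such that the following holds for all large $D$. For every reduction using at most $e^{cD}$ examples and $e^{cD}$ calls, there are a class $\mathcal F=\mathcal G$ of size at most $2^D$, an exact oracle for it, and a distribution on which the expected error exceeds $\rho'\,\mathrm{OPT}+\epsilon$.

### 3.2 Its value

Let $N_r=\lfloor(r+1)^2/4\rfloor$ and $\rho_r=N_r/(N_r-1)$.

**Theorem 3.2.** We have $\rho(L_{k,2})=2-2/k$. For all $k,r\ge2$,
$$\Big(1-\frac1k\Big)\rho_r\ \le\ \rho(L_{k,r})\ \le\ \rho_r.$$
In particular, $\sup_k\rho(L_{k,r})=\rho_r$.

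For a general decoder, pairs of labels determine the answer up to a factor of two. Let $\tau(L)$ be the minimum of
$$\mu_i(L(u)\ne i)+\mu_j(L(u)\ne j)$$
over distinct labels $i,j$ and distributions $\mu_i,\mu_j$ on $U$ with the same coordinate marginals.

**Theorem 3.3.** Every decoder satisfies
$$\frac1{\tau(L)}\le\rho(L)\le\frac{2-2/k}{\tau(L)}.$$
For every tree, $\rho=2-2/k$. For AP, $k-2\le\rho\le2k-2$. For ECOC, $\delta/4\le\rho\le2l+2$.

### 3.3 Linear predictors

For argmax the reduction is explicit, and its cost is polynomial in $k$ for fixed $r$.

**Theorem 3.4.** Fix any distribution on $\mathbb R^d\times[k]$, and let OPT be the approximation error of $\mathcal L$.

1. An $\alpha$-approximate weighted ERM for halfspaces in $\mathbb R^d$ suffices for expected error $(2-2/k)\alpha\,\mathrm{OPT}+\epsilon$. The reduction runs $O(\log k/\epsilon^2)$ rounds of at most $\binom k2$ binary problems and uses $\tilde O(dk^2/\epsilon^4)$ examples. A prediction evaluates $O(k\log k/\epsilon^2)$ halfspaces. If the predictor may abstain at cost $1/2$, its expected loss can be made at most $\alpha\,\mathrm{OPT}+\epsilon$.
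2. The same guarantees hold with $\tilde O(dk/\epsilon^4)$ examples if each round instead trains one homogeneous halfspace in $\mathbb R^{k(d+1)}$.
3. An exact weighted ERM for linear predictors with at most $r$ labels suffices for expected error $\rho_r\,\mathrm{OPT}+\epsilon$. The reduction runs $2^{O(r)}\log k/\epsilon^2$ rounds of at most $k^r$ subproblems and uses $\tilde O(2^{O(r)}dk^r/\epsilon^4)$ examples.
4. Part 3 also holds with an exact weighted ERM for binary polynomial threshold functions of degree at most $r-1$. In the sample bound, $d$ is replaced by $(d+1)^{r-1}$.

The lower bound of Theorem 3.1 concerns reductions that work for every class of scores. Its hard class is not $\mathcal L$. In a narrower model, the binary lower bound also holds for halfspaces in the plane.

Call a reduction *label-driven* if it uses $x$ only through the values of the classifiers returned so far. This restriction applies both when it assigns binary labels and weights to $(x,y)$ and when it predicts. The usual OvA, AP, TC and ECOC procedures are label-driven, as is the reduction in Theorem 3.4(1).

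**Theorem 3.5.** For every $k$ and $\xi>0$ there is a distribution on $\mathbb R^2\times[k]$, with uniform labels and $\mathrm{OPT}\le1/2$, such that every halfspace $h$ and label $i$ satisfy
$$\big|\Pr[h(x)=1\mid y=i]-\Pr[h(x)=1]\big|\le\xi.$$
Consequently, there is a binary learner whose normalized population error is always within $\xi$ of the best halfspace, and with which every label-driven reduction has error $1-1/k$.

The method also works online. In the sleeping experts problem with one correct action, each round presents a set $A\subseteq[k]$. The learner picks an element of $A$, and the correct element of $A$ is then revealed. Let $M^*$ be the least number of mistakes made by always picking the top available action in a fixed order.

**Corollary 3.6.** For each fixed $r\ge2$, an algorithm using $\mathrm{poly}(k,n)$ arithmetic operations makes at most $\rho_rM^*+O(k^r\sqrt n)$ expected mistakes in $n$ rounds.

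## 4 Proof Techniques

Full proofs are in the appendix.

The reduction maintains a probability vector $p(x)$ over the labels. From it we build a cost $\Phi$ that is a sum over the subproblems, so that the oracle can minimize it. This cost never exceeds the error of the decoder. On the other hand, if the label were drawn from $p(x)$, every answer vector would have expected cost at least $1/\rho$ times the error of guessing the mode of $p(x)$. So if our error is well above $\rho\cdot\mathrm{OPT}$, the oracle finds answers that are cheaper than $p$ allows, and we use them to correct $p$. Duality shows that such a cost exists for $\rho=\rho(L)$.

For binary subproblems the cost has a simple description. Place the labels on a circle, giving label $i$ an arc of length $p_i(x)$. An example with label $y$ is trained against the labels opposite its arc. Its total weight is at most one, whereas AP counts it $k-1$ times.

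For $r$-class subproblems, compare $y$ with up to $r-1$ labels drawn from $p$. Its chances of winning reveal the first $r-1$ moments of its position in the order. A measure on $[0,1]$ with the same moments as the uniform measure can put mass $1/N_r$ at an endpoint, and no more. One quadrature rule gives both the hard distribution and the optimal cost. To handle nonuniform $p$ without losing the constant, we rescale the extremal polynomial to the interval $[\max_ip_i,1]$.

For the lower bound, we draw the target and the labels from a blind distribution. We then add a small set of decoys, chosen without reference to the labels. In any oracle call, the target has the same expected score as a random function. A comparison of tails shows that some decoy almost always scores at least as well, so the oracle need not reveal the target.

## 5 Implications

Binary halfspace training is enough to come within a factor of two of the best MSVM predictor, whatever the relation between $d$ and $k$. The binary problems have to be chosen with care, as the following example on the line shows.

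Put mass $\eta$ with label $j$ at each point $j=2,\dots,k$. Put slightly more than $\eta$ with label $1$ at the point $k+1$. Put the remaining mass with label $1$ at $0$, and take $\eta$ small. The best halfspace for each pair $(1,j)$ predicts $1$ on the whole support, so AP has error $(k-1)\eta$. The nearest-point rule for $0,2,\dots,k$ belongs to $\mathcal L$ and errs only at $k+1$.

The factor of two disappears under bounded noise. Suppose some $h^*\in\mathcal L$ has conditional error at most $1/2-\gamma$ at every $x$. Abstaining, or disagreeing with $h^*$, then costs at least $\gamma$ more than following $h^*$. With an exact ERM, the abstaining predictor of Theorem 3.4 therefore differs from $h^*$ with probability at most $\epsilon/\gamma$. The abstention cost $1/2$ also appears in the consistency theory of multiclass hinge losses (Ramaswamy, Tewari and Agarwal, 2018).

Approximation algorithms for halfspaces transfer to MSVM with a factor independent of $k$. For example, the Helly-type method of Amaldi and Kann (1998) gives $\alpha=d+2$. It repeatedly finds an inseparable set of at most $d+2$ examples of positive weight and lowers their weights by the smallest one. Thus linear programming suffices for error $2(d+2)\mathrm{OPT}+\epsilon$. Applied directly to $\mathcal L$, the same method guarantees a factor of order $dk$.

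Rifkin and Klautau (2004) observed that reductions do well when the binary learner is strong. Theorem 3.4(4) quantifies how much strength suffices. Polynomial features of degree $O(1/\sqrt\epsilon)$ match MSVM up to $\epsilon$, for any number of classes.

Two questions remain open. We have not optimized the sample bounds, and $\epsilon^{-4}$ is unlikely to be the right rate. We also do not know whether a reduction that exploits the geometry of linear scores can beat $\rho_r$ at comparable cost.

## A Proofs

### A.1 Notation and certificates

A function on $\Sigma$ is *additive* if it is a sum of functions of single coordinates. For a probability vector $p$ on $[k]$, let $a(p)=\max_ip_i$.

A *certificate of width $B\ge1$* assigns two functions to each probability vector $p$ with positive entries. The first is a loss $\ell_p:[k]\to[0,1]$. The second is a cost $\Phi_p:[k]\times\Sigma\to[-B,B]$, additive in its second argument. They must satisfy
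$$\Phi_p(y,u)\le\mathbf 1[L(u)\ne y]\qquad\text{for all }y\in[k],\ u\in U,\tag{1}$$
$$\sum_yp_y\,\ell_p(y)\le\sum_yp_y\,\Phi_p(y,u)\qquad\text{for all }u\in\Sigma.\tag{2}$$
The certificate has *factor* $\rho$ if $\ell_p(y)=\mathbf 1[y\ne\arg\max p]/\rho$. In that case the left side of (2) equals $(1-a(p))/\rho$.

### A.2 The reduction

Set $\eta=\epsilon/(8B^2)$ and $T=\lceil32B^2\ln k/\epsilon^2\rceil$.

**Lemma A.1.** Let $p^1$ be uniform and let $p^{t+1}_y\propto p^t_y\,e^{\eta G_t(y)}$. Suppose that $|G_t|\le2B$ and $\sum_yp^t_yG_t(y)\le0$ for every $t$. Then $\frac1T\sum_{t\le T}G_t(y)\le\epsilon/2$ for every $y$.

*Proof.* By Hoeffding's lemma, the logarithm of each normalizing constant is at most $2\eta^2B^2$. Hence
$$0\ge\ln p^{T+1}_y\ge-\ln k+\eta\sum_tG_t(y)-2T\eta^2B^2.$$
The average is therefore at most $\ln k/(\eta T)+2\eta B^2\le\epsilon/2$. ∎

**Lemma A.2.** Given a certificate of width $B$, there is a reduction that makes $T$ calls, uses $\tilde O(B^2D/\epsilon^2)$ examples per call, and outputs a map $x\mapsto p(x)$ with
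$$\mathbb E\,\ell_{p(x)}(y)\le\mathrm{OPT}+\epsilon.$$
Suppose in addition that all coordinates are binary, and that each summand of $\Phi_p(y,\cdot)$ has minimum zero. Then an $\alpha$-approximate oracle gives the bound $\alpha\,\mathrm{OPT}+\epsilon$.

*Proof.* The oracle can minimize any sum of additive costs. To encode a summand $\phi:\Sigma_j\to\mathbb R$ at the point $x$, submit $(x,j,\sigma,\max\phi-\phi(\sigma))$ for each $\sigma\in\Sigma_j$. The resulting weighted error is $\phi(g(x)_j)$ plus a constant. Under the additional assumption this constant is zero.

Start with $p^1(x)$ uniform for all $x$. In round $t$, draw $m$ fresh examples and ask the oracle for $g_t$ minimizing the empirical mean of $\Phi_{p^t(x)}(y,g(x))$. Then define, for all $x$ and $y$,
$$G_t(x,y)=\ell_{p^t(x)}(y)-\Phi_{p^t(x)}(y,g_t(x)),\qquad p^{t+1}_y(x)\propto p^t_y(x)\,e^{\eta G_t(x,y)}.$$
Output $p^t$ for a uniformly random $t\le T$. At any point $x$, it can be computed from $g_1(x),\dots,g_{t-1}(x)$.

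Condition on the rounds before $t$. The functions $(x,y)\mapsto\Phi_{p^t(x)}(y,g(x))$, for $g\in\mathcal G$, are bounded by $B$ and have at most $m^D$ restrictions to the sample. By symmetrization and Massart's finite class lemma, the expected supremum of population mean minus empirical mean is at most $2B\sqrt{2D\ln m/m}$. Choose $m$ to make this at most $\epsilon/2$.

For any $f\in\mathcal F$, the empirical cost of $g_t$ is at most $\alpha$ times that of $f$, where $\alpha=1$ for an exact oracle. By (1), the expected cost of $f$ is at most $\mathrm{Err}(L\circ f)$. Therefore
$$\mathbb E\,\Phi_{p^t(x)}(y,g_t(x))\le\alpha\,\mathrm{OPT}+\epsilon/2.$$
By (2), Lemma A.1 applies at every $x$, and gives $\frac1T\sum_tG_t(x,y)\le\epsilon/2$ for all $(x,y)$. Take expectations and add the two bounds. ∎

*Proof of Theorem 3.1(1).* Write $\rho=\rho(L)$. It suffices to find a certificate of factor $\rho$ whose width depends only on $L$. We then apply Lemma A.2 with accuracy $\epsilon/\rho$ and predict $\arg\max p(x)$.

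Let $e(u)=(\mathbf 1[u_j=\sigma])_{j,\sigma}$, and let $P$ be the convex hull of $e(U)$. For $z\in P$ define
$$F_y(z)=\min\{\nu(L(u)\ne y):\ \nu\text{ is a distribution on }U,\ \mathbb E_\nu\,e(u)=z\}.$$
This is the value of a linear program with right-hand side $z$. So on $P$ it is the maximum of a finite set $\mathcal A_y$ of affine functions.

Fix $p$ and $z\in P$. Draw $y$ from $p$, and then draw $u$ from a distribution attaining $F_y(z)$. The result is blind, because $z$ fixes all the conditional coordinate marginals. Hence $\sum_yp_yF_y(z)\ge(1-a(p))/\rho$.

By the minimax theorem, there are $A_y\in\mathrm{conv}\,\mathcal A_y$ with $\sum_yp_yA_y(z)\ge(1-a(p))/\rho$ for all $z\in P$. Set
$$\Phi_p(y,u)=A_y(e(u))-\sum_ip_iA_i(e(u))+\frac{1-a(p)}\rho.$$
This is additive and satisfies (2) with equality. For $u\in U$, it is at most $A_y(e(u))\le F_y(e(u))\le\mathbf 1[L(u)\ne y]$, which is (1). The sets $\mathcal A_y$ do not depend on $p$, so the width is bounded uniformly in $p$. ∎

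### A.3 The lower bound

The next lemma compares the upper tails of two sums whose terms have matching means. Its separate treatment of large and small terms is in the spirit of Montgomery-Smith (1990).

**Lemma A.3.** Let $\bar\mu$ be a distribution on a finite set $U_0$ that gives each element mass at least $1/C$. For $x\in[n]$, let $\mu_x$ be a distribution on $U_0$, and let $\phi_x:U_0\to\mathbb R$ have the same mean under $\mu_x$ and $\bar\mu$. Put $Z(f)=\sum_x\phi_x(f(x))$. For every $t\ge4C^2$ there is a $\theta$ such that
$$\Pr_{f\sim\bar\mu^n}[Z\ge\theta]\ge\tfrac12e^{-Ct},\qquad\Pr_{f\sim\prod_x\mu_x}[Z>\theta]\le e^{-t/(2C^2)}.$$

*Proof.* We may assume that all the means are zero. Let $b_x=\max\phi_x\ge0$. Since every element has mass at least $1/C$, we have $\min\phi_x\ge-(C-1)b_x$. So the range of $\phi_x$ has length at most $Cb_x$.

If at most $t$ of the $b_x$ are nonzero, take $\theta=\sum_xb_x$. The first probability is then at least $C^{-t}$, and the second is zero.

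Otherwise, rescale $Z$ so that the numbers $\kappa_x=\min(b_x,1)$ satisfy $\sum_x\kappa_x^2=t$. Let
$$K=\sum_x\kappa_xb_x,\qquad\theta=K-C\sqrt t.$$

For the first bound, define a product distribution $Q$ as follows. At coordinate $x$, take a fixed maximizer of $\phi_x$ with probability $\kappa_x$, and otherwise sample from $\bar\mu$. Under $Q$, the mean of $Z$ is $K$. Coordinates with $b_x\ge1$ are deterministic, so the variance is at most $C^2t/4$. Chebyshev's inequality gives $Q(Z\ge\theta)\ge3/4$. Also,
$$\mathbb E_{\bar\mu^n}\Big(\frac{dQ}{d\bar\mu^n}\Big)^2\le\prod_x(1+C\kappa_x^2)\le e^{Ct}.$$
By Cauchy–Schwarz, $\bar\mu^n(Z\ge\theta)\ge(3/4)^2e^{-Ct}$.

For the second bound, let $\psi_x=\phi_x/\max(b_x,1)$. It has mean zero under $\mu_x$, and its range has length at most $C\kappa_x$. We claim that
$$\phi_x-\kappa_xb_x\le\psi_x-\kappa_x^2.$$
For $b_x\le1$ this is an equality. For $b_x>1$ it reads $b_x(\psi_x-1)\le\psi_x-1$, which holds because $\psi_x\le1$. Thus $Z>\theta$ implies $\sum_x\psi_x(f(x))>t-C\sqrt t\ge t/2$. Hoeffding's inequality bounds the probability of this event by $e^{-t/(2C^2)}$. ∎

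We use the $\epsilon$-net theorem of Haussler and Welzl (1987). For a family of sets of VC dimension at most $v$ and any probability measure, some set of $O((v/\zeta)\log(v/\zeta))$ points meets every member of measure at least $\zeta$.

*Proof of Theorem 3.1(2).* Choose a blind $\mu$ for which
$$\beta=1-\max_i\mu(y=i)\qquad\text{and}\qquad\gamma=\mu(L(u)\ne y)$$
satisfy $\beta>\rho'\gamma$. Fix any $0<\epsilon<\beta-\rho'\gamma$. Let $\bar\mu$ be the law of $u$, let $U_0$ be its support, and let $1/C$ be its smallest positive mass. Set
$$t=\frac D{8C},\qquad n=\lceil e^{D/8}\rceil,\qquad\mathcal X=[n],\qquad c=\frac1{32C^3}.$$

*The decoys.* The sets $\{f\in U_0^n:\sum_x\phi_x(f(x))\ge\theta\}$ are halfspaces in at most $nC$ indicator variables. So there is a set $\mathcal F_0\subseteq U_0^n$ of size $O(De^{D/4})$ that meets every such set of $\bar\mu^n$-measure at least $\frac12e^{-Ct}$. For large $D$, we have $|\mathcal F_0|+1\le2^D$ and $t\ge4C^2$.

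*The instance.* Draw $(f^*(x),y(x))$ from $\mu$, independently for each $x$. Let $\mathcal F=\mathcal F_0\cup\{f^*\}$, and let the examples be $(x,y(x))$ with $x$ uniform. The oracle returns $f^*$ only if it is strictly better than every member of $\mathcal F_0$. Otherwise it returns the first best member of $\mathcal F_0$ in a fixed order. Note that $\mathbb E\,\mathrm{OPT}\le\gamma$.

*The null run.* Run the reduction with the same sample and coins, but with the oracle for $\mathcal F_0$. Its output depends only on the sample and the coins. Labels of unsampled points are independent of these, so its expected error is at least $\beta(1-e^{cD}/n)$.

*The two runs rarely differ.* Condition on all the labels, the sample and the coins. The calls of the null run are now fixed, while the values $f^*(x)$ are independent with laws $\mu_x=\mu(\cdot\mid y(x))$.

For any one of these calls, the negative of the weighted error has the form $Z(f)=\sum_x\phi_x(f(x))$ with each $\phi_x$ additive. By blindness, $\phi_x$ has the same mean under $\mu_x$ and $\bar\mu$. Take $\theta$ from Lemma A.3. Some decoy has $Z\ge\theta$, so $f^*$ beats all the decoys with probability at most $e^{-t/(2C^2)}=e^{-2cD}$. By a union bound over the calls, the two runs coincide except with probability $e^{-cD}$.

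Averaged over the instance, the expected error minus $\rho'\,\mathrm{OPT}$ is therefore at least $\beta-\rho'\gamma-o(1)$. For large $D$ this exceeds $\epsilon$, so some fixed instance has the required property. ∎

### A.4 Binary subproblems

**Lemma A.4.** For every probability vector $p$ there are weights $m_{ij}=m_{ji}\ge0$, for $i\ne j$, such that at most $2k$ of them are nonzero, $\sum_{j\ne i}m_{ij}\le p_i$, and
$$\sum_{i<j}m_{ij}=\min\{\tfrac12,\,1-a(p)\}\ge\frac{1-a(p)}{2-2/k}.$$

*Proof.* Cut the circle $\mathbb R/\mathbb Z$ into consecutive arcs $I_i$ of lengths $p_i$. Let $m_{ij}$ be the length of $I_i\cap(I_j+\frac12)$. These weights are symmetric, because rotation by $\frac12$ is an involution. The arcs and their rotations have at most $2k$ endpoints in all, which bounds the number of nonzero weights.

An arc of length $p_i$ meets its own rotation in length $(2p_i-1)_+$. Hence $\sum_{j\ne i}m_{ij}=p_i-(2p_i-1)_+$, and summing over $i$ gives the equality. The last inequality follows from $a(p)\ge1/k$ and $2-2/k\ge1$. ∎

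*Proof of Theorem 3.3, and of $\rho(L_{k,2})=2-2/k$.* Take $i,j,\mu_i,\mu_j$ attaining $\tau=\tau(L)$. Draw $y$ uniformly from $\{i,j\}$ and then $u$ from $\mu_y$. This distribution is blind, and shows that $\rho\ge1/\tau$.

Conversely, consider a blind distribution with label law $p$ and conditional errors $e_i=\mu(L(u)\ne i\mid y=i)$. Any two distinct labels of positive probability satisfy $e_i+e_j\ge\tau$. By Lemma A.4,
$$\sum_ip_ie_i\ge\sum_{i<j}m_{ij}(e_i+e_j)\ge\tau\,\frac{1-a(p)}{2-2/k}.$$
This proves the general bounds.

*Trees and $L_{k,2}$.* For any labels $i\ne j$, some coordinate must take one value when $L=i$ and the other value when $L=j$. For a tree it is their lowest common ancestor, and for $L_{k,2}$ it is $\{i,j\}$. If the first value has probability $\pi$ under both $\mu_i$ and $\mu_j$, then $e_i\ge1-\pi$ and $e_j\ge\pi$. So $\tau\ge1$ and $\rho\le2-2/k$.

For the matching bound, choose $u^i$ with $L(u^i)=i$ for each $i$. Draw $y$ uniformly. Let $u$ be either $u^y$ or the vector with all its coordinates flipped, with equal probability. The flipped vector is admissible, since for $L_{k,2}$ it corresponds to the reversed order. Every coordinate is uniform given $y$, and the decoder errs with probability at most $1/2$. Hence $\rho\ge2-2/k$.

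*Upper bounds for AP and ECOC.* Suppose an additive function $\psi$ satisfies $|\psi|\le K-1$, is at least $1$ when $L=i$, and is at most $0$ when $L=j$. Its means under $\mu_i$ and $\mu_j$ agree, so
$$1-Ke_i\le\mathbb E\psi\le Ke_j.$$
Thus $e_i+e_j\ge1/K$. Let $i>j$. For AP, take $\psi$ to be the wins of $i$ minus the wins of $j$, with $K=k$. For ECOC, take the distance to word $j$ minus the distance to word $i$, with $K=l+1$.

*Lower bound for AP.* Assume $k\ge3$. Let $u$ be a tournament in which label $2$ beats every label, and label $1$ beats every label except $2$. Then $L(u)=2$. Reversing any one game $\{2,s\}$ with $s\ge3$ changes the output to $1$.

Let $\mu_1$ reverse one of these $k-2$ games, chosen uniformly. Let $\mu_2$ reverse all of them with probability $1/(k-2)$, and none otherwise. The marginals agree, so $\tau\le1/(k-2)$.

*Lower bound for ECOC.* Let words $i$ and $j$ be at distance $\delta$. Put
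$$s=\lceil\delta/2\rceil-1,\qquad\lambda=\frac{\delta/2-s}{\delta-s}\le\frac2\delta.$$
Under $\mu_i$, output word $j$ with probability $\lambda$. Otherwise output word $i$ with a uniformly random set of $s$ of the $\delta$ disputed coordinates flipped. This vector decodes to $i$, since $s<\delta/2$. Define $\mu_j$ symmetrically. Every disputed coordinate is uniform under both distributions, and the other coordinates agree. Hence $\tau\le2\lambda\le4/\delta$. ∎

### A.5 Subproblems with $r$ classes

We use two classical quadrature rules (Abramowitz and Stegun, 1964, formulas 25.4.31–32), rescaled to $[0,1]$. Both have positive weights.

- The Radau rule has the node $0$ and $n$ interior nodes. It is exact up to degree $2n$, and gives $0$ the weight $1/(n+1)^2$.
- The Lobatto rule has the nodes $0$ and $1$ and $n$ interior nodes. It is exact up to degree $2n+1$, and gives $0$ the weight $1/((n+1)(n+2))$.

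Use the first rule if $r=2n+1$ and the second if $r=2n+2$. In both cases we obtain a probability measure $\nu$ with $\nu(\{0\})=1/N_r$ that agrees with the uniform measure on polynomials of degree less than $r$.

*Proof of the lower bound in Theorem 3.2.* Draw $y$ uniformly and $v_y$ from $\nu$. Draw the other $v_i$ independently and uniformly from $[0,1]$. Order the labels by these values, with the smallest on top.

Fix $y$ and a set $S$ of size $s\le r$. If $y\notin S$, the winner of $S$ is uniform by symmetry. If $y\in S$, then $y$ wins with probability
$$\int(1-v)^{s-1}\,d\nu(v)=1/s,$$
and symmetry among the other labels again makes the winner uniform. So the distribution is blind. The label $y$ is on top with probability at least $1/N_r$. Hence $\rho(L_{k,r})\ge(1-1/k)/(1-1/N_r)$. ∎

Using this distribution with $\rho'=1$ in Section A.3 rules out every excess error below $1/N_r-1/k$. So excess error $\epsilon$ for all $k$ requires $r=\Omega(1/\sqrt\epsilon)$. Since $\rho_r-1=O(1/r^2)$, the next lemma shows that this order of $r$ suffices.

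**Lemma A.5.** The decoder $L_{k,r}$ has a certificate of factor $\rho_r$ and width $1+r^28^r$.

*Proof.* Fix $p$ with positive entries, and write $a=a(p)<1$.

*The polynomial.* Let $z_1,\dots,z_n$ be the interior nodes of $\nu$. Define
$$q_0(v)=\prod_{i=1}^n(1-v/z_i)^2,$$
with an extra factor $1-v$ when $r$ is even. This polynomial has degree $r-1$, equals $1$ at $0$, and vanishes at the other nodes. Hence $\int_0^1q_0=1/N_r$. It is nonnegative on $(-\infty,1]$. On $(-\infty,0]$ it is nonincreasing and at least $1$.

Now set
$$q(v)=\frac1H\,q_0\Big(\frac{v-a}{1-a}\Big),$$
where $H$ is chosen so that $q$ has average $1$ on $[0,a]$. Then $H\ge1$. Also, $q$ is nonnegative on $[0,1]$ and nonincreasing on $[0,a]$. It follows that
$$\frac1b\int_0^bq\ge1\quad\text{for }0<b\le a,\qquad\int_0^1q\le a+\frac{1-a}{N_r}\le1.\tag{3}$$

Write $q(v)=\sum_{s<r}c_s(1-v)^s$. To bound the coefficients, expand $q$ in the shifted Legendre polynomials
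$$P_s(v)=\sum_{j\le s}(-1)^j\binom sj\binom{s+j}j(1-v)^j.$$
These are orthogonal on $[0,1]$, with $|P_s|\le1$ and $\int_0^1P_s^2=1/(2s+1)$. Since $q\ge0$ and $\int_0^1q\le1$, the coefficient of $P_s$ has absolute value at most $2s+1$. The absolute values of the displayed coefficients of $P_s$ sum to at most $8^s$. Therefore $\sum_s|c_s|\le r^28^r$.

*The cost.* Extend each $u\in\Sigma$ by $u_{\{y\}}=y$. For $0\le s<r$, draw $J_0,\dots,J_s$ independently from $p$, and let $S$ be the set of labels drawn. Select an index uniformly among those $i$ with $J_i=u_S$. Let $R_s(y,u)$ be the probability that index $0$ is selected, given $J_0=y$. That is,
$$R_s(y,u)=\mathbb E\left[\frac{\mathbf 1[u_S=y]}{|\{i:J_i=y\}|}\ \middle|\ J_0=y\right].$$
This is additive in $u$ and lies in $[0,1]$. Define
$$\Phi_p(y,u)=1-\sum_{s<r}c_sR_s(y,u).$$
This cost has the stated width.

*Condition (2).* For every $u\in\Sigma$, the selected index is uniform by exchangeability. So $\sum_yp_yR_s(y,u)=1/(s+1)$. By (3),
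$$\sum_yp_y\Phi_p(y,u)=1-\int_0^1q\ge(1-a)\Big(1-\frac1{N_r}\Big)=\frac{1-a}{\rho_r}.$$

*Condition (1).* Let $u$ come from a linear order. Cut $[0,1]$ into intervals $I_y$ of lengths $p_y$, following this order and starting with the top label. Generate $J_i$ as the label of the interval containing an independent uniform point $V_i$.

Given $J_0,\dots,J_s$, the index of the smallest $V_i$ is uniform among the indices with $J_i=u_S$. So $R_s(y,u)$ is the probability that $V_0$ is smallest, given $V_0\in I_y$. This is the average of $(1-v)^s$ over $I_y$. Consequently
$$\Phi_p(y,u)=1-\frac1{p_y}\int_{I_y}q.$$
This is at most $1$, because $q\ge0$. If $y$ is the top label, then $I_y=[0,p_y]$ with $p_y\le a$, and (3) gives $\Phi_p(y,u)\le0$. ∎

*Proof of the upper bound in Theorem 3.2.* Let $\mu$ be blind with label law $p$, and suppose first that $p$ has positive entries. Since $\Phi_p$ is additive, its mean under $\mu$ equals its mean when $u$ and $y$ are drawn independently from their marginals. By (1) and (2),
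$$\mu(L(u)\ne y)\ge\mathbb E_\mu\Phi_p(y,u)\ge(1-a(p))/\rho_r.$$
For general $p$, replace $y$ by an independent uniform label with a small probability. This preserves blindness, and the inequality passes to the limit. ∎

### A.6 Linear predictors

*Proof of Theorem 3.4.* For part 1, take the weights of Lemma A.4 and define
$$\Phi_p(y,u)=\sum_{j\ne y}\frac{m_{yj}}{p_y}\,\mathbf 1[u_{\{y,j\}}\ne y].$$
This lies in $[0,1]$ and vanishes when $y$ is on top, so (1) holds. Every pair has exactly one loser. Hence, for all $u\in\Sigma$,
$$\sum_yp_y\Phi_p(y,u)=\sum_{i<j}m_{ij}=\min\{\tfrac12,\,1-a(p)\}.$$
So (2) holds with factor $2-2/k$. It also holds when $\ell_p$ is the loss of the rule that predicts $i$ if $p_i>1/2$, and abstains at cost $1/2$ if there is no such $i$.

The width is $1$, and each summand has minimum zero. Apply Lemma A.2 with $\mathcal G$ the product of $\binom k2$ classes of halfspaces. Sauer's lemma gives $D=O(dk^2)$. To compute $p^{t+1}(x)$ from $p^t(x)$, only the $O(k)$ pairs of positive weight need to be evaluated.

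For part 2, take $\mathcal G=\mathcal F$. For $i<j$, label $i$ beats $j$ exactly when
$$\langle W,(\mathbf e_i-\mathbf e_j)\bar x^\top\rangle\ge0,$$
where $\mathbf e_i$ is a standard basis vector. This is Kesler's classical construction. A call is thus one weighted ERM problem for homogeneous halfspaces in $\mathbb R^{k(d+1)}$. By Sauer's lemma there are at most $(mk^2)^{k(d+1)}$ restrictions to $m$ points, so $D=O(dk\log k)$.

For part 3, let $\mathcal G$ be the product, over the sets $S$, of the classes of linear predictors with labels in $S$. Each factor has at most $(mr^2)^{r(d+1)}$ restrictions, so $D=O(dk^rr\log r)$. Combine Lemmas A.2 and A.5.

For part 4, fix $W$ and subtract $i\gamma$ from the score of each label $i$. For all but countably many $\gamma>0$, ties have probability zero. As $\gamma\downarrow0$, the error tends to that of $W$. It therefore suffices to compete with matrices that almost surely have no ties.

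Let $s_{yj}\in\{\pm1\}$ indicate whether $y$ beats $j$. Use the binary coordinates
$$u_{y,A}=\prod_{j\in A}s_{yj},\qquad A\subseteq[k]\setminus\{y\},\quad1\le|A|\le r-1.$$
As a function of $x$, each of these is almost surely the sign of a polynomial of degree at most $r-1$. Almost sure agreement with a member of $\mathcal G$ is all that the proof of Lemma A.2 needs.

Put $u_{y,\emptyset}=1$. On admissible vectors, $\mathbf 1[u_S=y]$ is the average of $u_{y,A}$ over $A\subseteq S\setminus\{y\}$. Substitute this average into the cost of Lemma A.5, and call the result $\Phi'_p$. Then
$$\Phi'_p(y,u)-\sum_ip_i\Phi'_p(i,u)+1-\int_0^1q$$
is additive in the new coordinates. It agrees with $\Phi_p$ on admissible vectors, satisfies (2) on all vectors, and has width $2^{O(r)}$. Apply Lemma A.2 with $D=O(k^r(d+1)^{r-1})$. ∎

*Proof of Theorem 3.5.* Divide the unit circle into $k$ equal arcs. Draw $y$ uniformly, and draw an angle $\theta$ uniformly from arc $y$. Independently, draw a uniform sign $s$ and a radius $R$ with $\ln R$ uniform on $[0,M]$, where $M=k/\xi$. Set
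$$x=sR(\cos\theta,\sin\theta).$$
The linear predictor whose weight vectors point to the midpoints of the arcs is almost surely correct when $s=1$. So $\mathrm{OPT}\le1/2$.

Let $h(x)=\mathrm{sign}(\langle w,x\rangle+b)$ be nonconstant, with $w$ a unit vector at angle $\theta_w$. If $b=0$, then $\mathbb E[h\mid y]=0$. Otherwise, averaging over $s$ gives
$$\mathbb E[h\mid y]=\mathrm{sign}(b)\,\Pr\big[R\,|\cos(\theta-\theta_w)|<|b|\ \big|\ y\big].$$
The density of $\ln R$ is at most $1/M$. So this probability differs from $\Pr[R<|b|]$ by at most
$$\frac1M\,\mathbb E\big[-\ln|\cos(\theta-\theta_w)|\ \big|\ y\big]\le\frac{k\ln2}M\le\xi.$$
Here we used that $-\ln|\cos|$ is nonnegative and has average $\ln2$ over the circle. The conditional means of $h$ are thus within $2\xi$ of one another, which gives the stated bound on probabilities.

Now consider a binary problem whose labels and weights depend only on $y$. The normalized error of $h$ has the form $\sum_{i,\sigma}w_{i,\sigma}\Pr[h\ne\sigma\mid y=i]$, with nonnegative weights summing to one. This is at least
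$$\sum_{i,\sigma}w_{i,\sigma}\Pr[h\ne\sigma]-\xi.$$
The last sum is a convex combination of the errors of the two constant classifiers. So the learner may return a constant.

By induction, every problem posed by a label-driven reduction has this form and receives a constant answer. The final prediction is then independent of $(x,y)$, and has error $1-1/k$. ∎

*Proof of Corollary 3.6.* For each $S\subseteq[k]$ with $2\le|S|\le r$, run the Hedge algorithm of Freund and Schapire (1997) over the elements of $S$. With costs of range $2B$, its regret over $n$ rounds is $O(B\sqrt{n\ln r})$.

Rounds with $|A|=1$ can be ignored. In any other round, let $Q$ be the product of the current Hedge distributions. Take the certificate of Lemma A.5 for the label set $A$, and apply Lemma A.1 on $A$ with $\epsilon=n^{-1/2}$ and
$$G_t(y)=\ell_{p^t}(y)-\mathbb E_{u\sim Q}\,\Phi_{p^t}(y,u).$$
Play $\arg\max p^t$ for a uniformly random $t\le T$. Write $\bar\Phi=\frac1T\sum_t\Phi_{p^t}$. Whatever the correct action $y$ is, the probability of a mistake is at most
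$$\rho_r\big(\mathbb E_Q\bar\Phi(y,u)+\epsilon\big).$$

Once $y$ is revealed, give each Hedge instance its summand of $\bar\Phi(y,\cdot)$ as its cost. Sets not contained in $A$ get cost zero. Each summand has range at most $2B$.

Summed over the rounds, $\mathbb E_Q\bar\Phi(y,u)$ exceeds the cost of the winner vector of the best order by at most $O(Bk^r\sqrt{n\ln r})$. By (1), the cost of that vector is at most $M^*$. Since $B$ depends only on $r$, the bound follows. ∎
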